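# Generalization Performance of Transfer Learning with Correlated Features: Sharp Error Formulas for Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter transfer between two linear regression tasks whose features consist of a common part and a task-specific part. For independent standard Gaussian features, Ju, Lin, Squillante, Liang and Shroff bounded the error of the transferred parameters in the overparameterized regime. We determine this error for Gaussian features with arbitrary covariance. Our formula has relative error at most $C/\Delta$ whenever $\Delta\ge\Delta_0$, where $C$ and $\Delta_0$ are absolute constants and $\Delta$ is the sample size minus the second-order effective degrees of freedom. There is no other condition on the spectrum, the dimension, the true parameters or the quadratic loss. The order $1/\Delta$ is optimal, and it equals $1/n$ for power-law spectra. Because the guarantee is uniform over losses, it also determines the target error when the transferred parameters are frozen or fine-tuned, with no relation assumed between the two covariances. As a by-product, we prove for Gaussian designs a convergence rate conjectured by Dereziński, Liang and Mahoney.

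## 1 Introduction

A model trained on one task is often reused for another by copying some of its parameters, which are then frozen or trained further. Ju et al. [1] proposed a linear model of this practice in which only some features are shared. Their analysis rests on the *transferring error*: the expected squared distance between the copied parameters and those that the target task needs. Their Theorem 1 bounds this error when the source model interpolates its data. Their Theorems 2 and 3 convert it into the error on the target task.

All three theorems assume independent features of equal variance. Under that assumption, rotational symmetry already gives closed forms [2, 3]. Correlated features are harder for two reasons. The symmetry is lost, and the target task weighs the source error by a quadratic loss that may have low rank and no relation to the source covariance. Knowing the source task's own test error is therefore not enough.

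In this paper we approximate the expectation of *every* such loss of the minimum-norm interpolator, for arbitrary covariance, with one multiplicative guarantee. If $\kappa$ solves $\operatorname{Tr}\,\Sigma(\Sigma+\kappa I)^{-1}=n$, the accuracy depends only on
$$\Delta=n-\operatorname{Tr}\,\Sigma^2(\Sigma+\kappa I)^{-2}.$$
Theorem 1 gives the transferring error within a factor $1\pm C/\Delta$. Theorems 2 and 3 do the same for the two options of parameter transfer. The results cover ill-conditioned covariances, dimensions $d\gg n$, and dimensions near the interpolation threshold with $1\ll d-n\ll n$. They also show that several conclusions drawn from the isotropic model can reverse.

### 1.1 Related Work

For isotropic Gaussian features, Dar and Baraniuk [2] give closed forms for the bias and variance of transferred coordinates, so we do not claim the isotropic case as new. Kim, Kim and Park [3] study fine-tuning when all features are shared. They obtain the exact isotropic risk. For other covariances they obtain bounds up to constants under effective-rank conditions. One of their bounds contains the reciprocal of the smallest source eigenvalue, and they leave its refinement open. Song et al. [4] analyze a different estimator, which pools the samples, for bounded spectra and proportional dimensions. Ildiz et al. [5] analyze two-stage ridgeless regression for distillation.

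For a single task, the leading terms of our formula are familiar from the proportional regime [6, 7, 8]. The closest guarantees are the dimension-free ones of Cheng and Montanari [9] and of Misiakiewicz and Saeed [10]. In favorable regimes, [9] has relative errors of roughly $n^{-1/2}$ for the bias and $n^{-1}$ for the variance of the in-distribution risk. Reference [10] has rate roughly $n^{-1/2}$ and treats general test matrices. Both carry additional factors that depend on the spectrum and the regularization. Both also cover non-Gaussian features and hold with high probability, whereas we treat Gaussian features in expectation, as in [1]. For Gaussian ridge regression, Jacot et al. [11] approximate the mean and variance of each eigen-coordinate, including the diagonal of our Term T3. Their error bounds diverge as the ridge parameter tends to zero.

The expected projection onto the sample span is approximated in [12] under a stable-rank condition and is studied further in [13]. Dereziński, Liang and Mahoney [14] conjectured an $O(1/d)$ rate for their approximation of the mean squared error. Our contribution relative to these works is a ridgeless guarantee of optimal order, with absolute constants, that is uniform over spectra and losses.

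Our proof borrows several ideas:

- removing one feature at a time and splitting the spectrum, as in [15];
- coordinate sign symmetry, as in [11];
- the subspace estimate behind the randomized SVD [16];
- fluctuation averaging, as in [17].

The role of $\Delta$ and the form of our moment expansions parallel Hájek's results on rejective sampling [18], although we use none of those results.

## 2 System Model

### 2.1 Ground truth

We use the two-task model of [1]. Task $1$ is the source and task $2$ is the target. A sample of task $i$ satisfies
$$y_{(i)}=x^Tw_{(i)}+z_{(i)}^Tq_{(i)}+\epsilon_{(i)},$$
with common features $x\in\mathbb R^p$ and task-specific features $z_{(i)}\in\mathbb R^{p_{(i)}}$. Write $d_{(i)}=p+p_{(i)}$, and stack the parameters as $\theta_{(i)}=(w_{(i)},q_{(i)})$. Task $i$ has $n_{(i)}$ samples, and all samples are independent.

### 2.2 Feature distribution

**Assumption 1.** The vector $(x,z_{(i)})$ has law $\mathcal N(0,\Sigma_{(i)})$, where $\Sigma_{(i)}$ is any positive definite matrix. The noise is independent of the features and has mean zero and variance $\sigma_{(i)}^2$.

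The setting of [1] is $\Sigma_{(i)}=I$ with Gaussian noise. Here the two parts may be correlated, and the law of $x$ may differ between the tasks.

### 2.3 Options of parameter transfer

Let $\tilde\theta_{(1)}=(\tilde w_{(1)},\tilde q_{(1)})$ be the minimum-norm least-squares fit to the source samples. Only $\tilde w_{(1)}=D\tilde\theta_{(1)}$ is transferred, where $D=[I_p\ \ 0]$.

**Option A** freezes $\tilde w_{(2)}=\tilde w_{(1)}$. Then $\tilde q_{(2)}$ is the minimum-norm least-squares fit to the target residuals.

**Option B** fine-tunes all parameters. Its output $(\tilde w_{(2)},\tilde q_{(2)})$ is the least-squares fit to the target samples that is closest to $(\tilde w_{(1)},0)$.

### 2.4 Performance evaluation

With $\tilde\theta_{(2)}=(\tilde w_{(2)},\tilde q_{(2)})$, the *model error* is the excess test loss
$$\mathcal L=(\tilde\theta_{(2)}-\theta_{(2)})^T\Sigma_{(2)}(\tilde\theta_{(2)}-\theta_{(2)}).$$
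For a deterministic matrix $F$ with $p$ columns and a deterministic vector $f$, the *transferring error* is
$$\mathcal L_{\rm co}(F,f)=\mathbb E\big\|F(w_{(2)}-\tilde w_{(1)})+f\big\|^2 .$$
The quantity studied in [1] is $\mathcal L_{\rm co}(I,0)$.

Consider a pair $(\Sigma,n)$ with $\Sigma$ positive definite of dimension $d>n$. Let $\kappa>0$ be the unique solution of $\operatorname{Tr}\,\Sigma(\Sigma+\kappa I)^{-1}=n$, and define
$$\Pi=\Sigma(\Sigma+\kappa I)^{-1},\qquad V=\Pi(I-\Pi),\qquad \Delta=\operatorname{Tr}V,$$
$$\bar\pi=\frac{\operatorname{Tr}(V\Pi)}{\Delta},\qquad M=\Pi+\frac{V(\bar\pi I-\Pi)}{\Delta}.$$
We write $a=(1\pm\varepsilon)b$ to mean $|a-b|\le\varepsilon b$.

## 3 Main Results for Parameter Transfer

There are absolute constants $C$ and $\Delta_0$ for which the following three theorems hold under Assumption 1.

**Theorem 1 (transferring error).** *Suppose $d_{(1)}>n_{(1)}$, and take $\kappa,V,\Delta,M$ from the pair $(\Sigma_{(1)},n_{(1)})$. If $\Delta\ge\Delta_0$, then for all $F$ and $f$,*
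$$
\begin{aligned}
\mathcal L_{\rm co}(F,f)=\Big(1\pm\frac C\Delta\Big)\Big[&\underbrace{\big\|F(w_{(2)}-DM\theta_{(1)})+f\big\|^2}_{\text{Term T1}}\\
&+\underbrace{\frac{\theta_{(1)}^TV\theta_{(1)}+\sigma_{(1)}^2/\kappa}{\Delta}\operatorname{Tr}(FDVD^TF^T)}_{\text{Term T2}}
+\underbrace{\frac{\|FDV\theta_{(1)}\|^2}{\Delta}}_{\text{Term T3}}\Big].
\end{aligned}\tag{1}
$$
*If instead $n_{(1)}>d_{(1)}+1$, then*
$$\mathcal L_{\rm co}(F,f)=\big\|F(w_{(2)}-w_{(1)})+f\big\|^2+\frac{\sigma_{(1)}^2\operatorname{Tr}(FD\Sigma_{(1)}^{-1}D^TF^T)}{n_{(1)}-d_{(1)}-1}.\tag{2}$$

Equation (2) is classical and is included for completeness.

For the next two theorems, assume $\mathbb E\|\tilde w_{(1)}\|^2<\infty$, which holds in both cases of Theorem 1. Split $\Sigma_{(2)}$ into blocks $\Sigma_{xx},\Sigma_{xz},\Sigma_{zx},\Sigma_{zz}$, and put
$$\Gamma=\Sigma_{zz}^{-1}\Sigma_{zx},\qquad S=\Sigma_{xx}-\Sigma_{xz}\Gamma .$$

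**Theorem 2 (Option A).** *Suppose $p_{(2)}>n_{(2)}$, and take $\kappa,V,\Delta$ from $(\Sigma_{zz},n_{(2)})$. If $\Delta\ge\Delta_0$, then*
$$\mathbb E\mathcal L=\Big(1\pm\frac C\Delta\Big)\Big[\frac{n_{(2)}}\Delta\mathcal L_{\rm co}(S^{1/2},0)+\frac{n_{(2)}\kappa}\Delta\mathcal L_{\rm co}(V^{1/2}\Gamma,V^{1/2}q_{(2)})+\Big(\frac{n_{(2)}}\Delta-1\Big)\sigma_{(2)}^2\Big].\tag{3}$$
*If instead $n_{(2)}>p_{(2)}+1$, then*
$$\mathbb E\mathcal L=\mathcal L_{\rm co}(S^{1/2},0)+\frac{p_{(2)}\big(\mathcal L_{\rm co}(S^{1/2},0)+\sigma_{(2)}^2\big)}{n_{(2)}-p_{(2)}-1}.\tag{4}$$

**Theorem 3 (Option B).** *Suppose $d_{(2)}>n_{(2)}$, and take $\kappa,V,\Delta$ from $(\Sigma_{(2)},n_{(2)})$. Write $V^{1/2}=[F_x\ \ F_z]$, where $F_x$ has $p$ columns. If $\Delta\ge\Delta_0$, then*
$$\mathbb E\mathcal L=\Big(1\pm\frac C\Delta\Big)\Big[\frac{n_{(2)}\kappa}\Delta\mathcal L_{\rm co}(F_x,F_zq_{(2)})+\Big(\frac{n_{(2)}}\Delta-1\Big)\sigma_{(2)}^2\Big].\tag{5}$$
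*If instead $n_{(2)}>d_{(2)}+1$, then $\mathbb E\mathcal L=d_{(2)}\sigma_{(2)}^2/(n_{(2)}-d_{(2)}-1)$.*

Every term in (3) and (5) is nonnegative. Substituting (1) therefore gives explicit formulas for $\mathbb E\mathcal L$ with relative error $O(1/\Delta_{\rm source}+1/\Delta_{\rm target})$. With $p_{(1)}=p_{(2)}=0$, Theorems 1 and 3 determine the expected risk of the estimator of [3] for Gaussian features. The proofs are in Appendices B, C and D.

### 3.1 Insights for the transferring error

**(I1) The accuracy is good unless the spectrum drops abruptly near index $n$.** The following bound does not require solving for $\kappa$.

**Proposition 1.** *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For every integer $1\le k\le\min\{n,d-n\}$,*
$$\frac{k}{2\big(1+\sqrt{\lambda_{n-k+1}/\lambda_{n+k}}\big)}\le\Delta\le\min\{n,d-n\}.$$

A bounded condition number thus gives $\Delta\asymp\min\{n,d-n\}$. If $\lambda_j=j^{-\alpha}$ and $d\ge2n$, taking $k=\lceil n/2\rceil$ gives $\Delta\ge n/(4+4\cdot3^{\alpha/2})$, however large $d$ is. If $\lambda_j=\exp(-j^\beta)$ with $0<\beta<1$ and $d\ge 2n$, taking $k\asymp n^{1-\beta}$ gives $\Delta\gtrsim n^{1-\beta}$.

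**(I2) The isotropic upper bound can be off by a factor of order $d$.** Let $\Sigma_{(1)}=I$, drop the task index from $n$ and $d$, and set $r=1-n/d$. Then $\Delta=nr$, and the bracket in (1) for $\mathcal L_{\rm co}(I,0)$ is
$$\|w_{(2)}-(1-r)w_{(1)}\|^2+\frac{r(1-r)}d\big(p\|\theta_{(1)}\|^2+\|w_{(1)}\|^2\big)+\frac{pn\sigma_{(1)}^2}{d(d-n)}.$$
Take $d=2n$, $p=1$, $w_{(1)}=w_{(2)}=0$, $\|q_{(1)}\|=1$ and no noise. This expression equals $1/(4d)$, while the upper bound in [1, Theorem 1] equals $1/2$.

**(I3) Task-specific parameters can leak into the common part under heavy overparameterization.** In the isotropic model, the effect of $q_{(1)}$ vanishes as $d/n\to\infty$ [1]. Now let $e_j$ denote the standard basis vectors, and take
$$\Sigma_{(1)}=I+\tfrac d2(e_1+e_{p+1})(e_1+e_{p+1})^T,\qquad\theta_{(1)}=e_{p+1},\qquad w_{(2)}=0,\qquad\sigma_{(1)}=0.$$
Let $n\to\infty$ and $d/n\to\infty$. The repeated eigenvalue of $\Pi$ lies between $(n-1)/(d-1)$ and $n/(d-1)$. Hence $\kappa\le d/(n-1)$, and the top eigenvalue of $\Pi$ tends to $1$. It follows that $\Delta\to\infty$, $\|V\|\to0$ and $\|D\Pi\theta_{(1)}\|\to1/2$. By (1), $\mathcal L_{\rm co}(I,0)\to1/4$, even though the two common parts are identical.

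### 3.2 Insights for Options A and B

**(A1) Option A can compensate for a poor transfer.** The first term of (3) weighs the transferred error by $S$, the covariance of $x$ given $z_{(2)}$. The part of the error that $z_{(2)}$ can explain is added to $q_{(2)}$ and is learned with it, which gives the second term. This mechanism is absent when $\Gamma=0$.

**(B1) Option B can amplify the transferred error.** For isotropic features it always reduces that error [1]. In general, $\kappa V=\Sigma_{(2)}(I-\Pi)^2$. Thus (5) multiplies the initial test error along the $j$-th eigenvector by $(n_{(2)}/\Delta)(1-\pi_j)^2$, where $\pi_j$ is the corresponding eigenvalue of $\Pi$. Take $p=1$, $p_{(2)}=2n_{(2)}$ and $\Sigma_{(2)}=\operatorname{diag}(\lambda,1,\dots,1)$. As $\lambda\to0$, the factor for the common feature tends to $2$.

## 4 Further Discussion

### 4.1 Which option is more robust to target noise?

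For isotropic features, Option B has the smaller noise coefficient when both options interpolate [1]. By (3) and (5), the coefficient in general is $n_{(2)}/\Delta-1$, so the comparison is decided by the two values of $\Delta$.

Take $\Sigma_{(2)}=\operatorname{diag}(\lambda I_p,I_{p_{(2)}})$ with $p=n_{(2)}/2$ and $p_{(2)}\gg n_{(2)}$. Option A has coefficient $n_{(2)}/(p_{(2)}-n_{(2)})$, which is small. For Option B, as $\lambda\to\infty$,
$$\Delta\to\frac{n_{(2)}}2\Big(1-\frac{n_{(2)}}{2p_{(2)}}\Big),$$
so its coefficient exceeds $1$. With many strong common features, freezing can therefore overfit benignly while fine-tuning does not.

### 4.2 A conjectured rate for single-task regression

Let $U\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,\Sigma)$ columns, and let $P$ project onto their span. For $\Delta\ge\Delta_0$, Lemma 5 below gives
$$\Big(1-\frac C\Delta\Big)(I-\Pi)\preceq\mathbb E[I-P]\preceq\Big(1+\frac C\Delta\Big)(I-\Pi),\qquad\mathbb E\operatorname{Tr}(U^TU)^{-1}=\Big(1\pm\frac C\Delta\Big)\frac1\kappa .$$
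The surrogate expressions of [14] for these quantities are $I-\Pi$ and $(1-\det\Pi)/\kappa$, and $\det\Pi\le e^{-(d-n)}\le e^{-\Delta}$. For a bounded condition number and $n/d\to c\in(0,1)$, Proposition 1 gives $\Delta\asymp d$. Both relative discrepancies are therefore $O(1/d)$. This proves the rate conjectured in [14] for overparameterized Gaussian designs.

## 5 Conclusion

We determined the transferring error and the model errors of both transfer options for arbitrary Gaussian covariances. A single spectral quantity $\Delta$ controls the accuracy, and the order $1/\Delta$ is optimal for our formula. We have not computed numerical values of $C$ and $\Delta_0$. It remains open whether equally uniform guarantees hold for non-Gaussian features, for fluctuations around the expected error, or for sample transfer.

## References

[1] P. Ju, S. Lin, M. S. Squillante, Y. Liang, N. B. Shroff. Generalization performance of transfer learning: overparameterized and underparameterized regimes. arXiv:2306.04901.

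[2] Y. Dar, R. G. Baraniuk. Double double descent: on generalization errors in transfer learning between linear regression tasks. arXiv:2006.07002.

[3] Y. Kim, I. Kim, S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. NeurIPS 2025. arXiv:2510.15337.

[4] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

[5] M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, S. Oymak. High-dimensional analysis of knowledge distillation: weak-to-strong generalization and scaling laws. ICLR 2025.

[6] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.

[7] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

[8] P. Patil, J.-H. Du, R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. ICML 2024.

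[9] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.

[10] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[11] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. NeurIPS 2020.

[12] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

[13] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[14] M. Dereziński, F. Liang, M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.

[15] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.

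[16] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[17] L. Erdős, A. Knowles, H.-T. Yau, J. Yin. The local semicircle law for a general class of random matrices. *Electron. J. Probab.* 18, 2013.

[18] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.

---

# Supplemental Material

## A Some useful lemmas

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse.

**Lemma 1.** *Let $\nu\ge1$ be an integer, and let $g,g'$ be independent standard Gaussian vectors. The constants $C_\nu$ below depend only on $\nu$.*

*(a) For a deterministic $A\succeq0$, put $Q=g^TAg-\operatorname{Tr}A$. Then*
$$\mathbb EQ^2=2\operatorname{Tr}A^2,\qquad\mathbb EQ^3=8\operatorname{Tr}A^3,\qquad\mathbb E[Q\,g^TA^2g]=2\operatorname{Tr}A^3,$$
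$$\|Q\|_{L^\nu}+\|g^TAg'\|_{L^\nu}\le C_\nu\|A\|_{\rm F},\qquad\|g^TAg\|_{L^\nu}\le C_\nu\operatorname{Tr}A.$$

*(b) If $0\preceq A\preceq I$ and $\operatorname{Tr}A\ge4\nu$, then $\|(g^TAg)^{-1}\|_{L^\nu}\le2/\operatorname{Tr}A$.*

*(c) Let $\Omega$ be a standard Gaussian matrix with $2\ell$ columns, and let $R$ be deterministic. The $L^\nu$ norm of $\|R\Omega\|$ is at most $C_\nu(\|R\|_{\rm F}+\sqrt\ell\,\|R\|)$. If $\Omega$ is $\ell\times2\ell$ and $\ell\ge4\nu$, the $L^\nu$ norm of $\|\Omega^\dagger\|$ is at most $C_\nu/\sqrt\ell$.*

*Proof.* Part (a) follows by diagonalizing $A$ and using the equivalence of moments for Gaussian polynomials of degree two.

For (b), let $a_j\in[0,1]$ be the eigenvalues of $A$ and let $a=\sum_j a_j$. For $s\ge0$, Bernoulli's inequality gives
$$\mathbb Ee^{-sg^TAg}=\prod_j(1+2sa_j)^{-1/2}\le(1+2s)^{-a/2}.$$
Integrating against $s^{\nu-1}/(\nu-1)!$ gives $\mathbb E(g^TAg)^{-\nu}\le\prod_{j=1}^\nu(a-2j)^{-1}\le(2/a)^\nu$.

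For (c), combine $\mathbb E\|R\Omega\|\le\|R\|_{\rm F}+\sqrt{2\ell}\|R\|$ [16, Proposition 10.1] with Gaussian concentration for Lipschitz functions. For the last claim, integrate the tail bound
$$\Pr\Big\{\|\Omega^\dagger\|\ge\frac{e\sqrt{2\ell}}{\ell+1}\,s\Big\}\le s^{-(\ell+1)},\qquad s\ge1,$$
which holds for $\ell\ge4$ [16, Proposition 10.4]. ∎

**Lemma 2.** *Suppose $\kappa=1$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Put $\pi_i=\lambda_i/(1+\lambda_i)$. Then $\Delta\le\min\{n,d-n\}$, and*
$$\frac\Delta2\le\sum_{i\le n}(1-\pi_i)=\sum_{i>n}\pi_i\le2\Delta,\qquad\#\{i:\lambda_i\ge1\}\ge n-2\Delta,\qquad\sum_{\lambda_i\ge1}\frac1{\lambda_i}\le4\Delta.$$

*Proof.* Let $v_i=\pi_i(1-\pi_i)$. We have $\sum\pi_i=n$, $\sum v_i=\Delta$, and
$$v_i\le\min\{\pi_i,1-\pi_i\}\le2v_i.$$
These facts give $\Delta\le\min\{n,d-n\}$, the equality of the two sums, and their lower bound. If $\pi_n\ge1/2$, the first sum is at most $2\Delta$. Otherwise the second sum is.

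Next, $n-\#\{i:\lambda_i\ge1\}\le\sum_{\lambda_i<1}\pi_i\le2\Delta$. Finally, $\lambda_i\ge1$ implies $v_i=\lambda_i/(1+\lambda_i)^2\ge1/(4\lambda_i)$. ∎

## B Proof of Theorem 1

We drop the task index. Let $U\in\mathbb R^{d\times n}$ have the feature vectors as its columns, and let $\epsilon\in\mathbb R^n$ be the noise vector.

### The overparameterized situation

Define
$$\Psi=\frac{(\theta^TV\theta+\sigma^2/\kappa)V+V\theta\theta^TV}{\Delta}.$$
We will prove that, for all $a\in\mathbb R^d$ and $b\in\mathbb R$,
$$\mathbb E(a^T\tilde\theta-b)^2=\Big(1\pm\frac C\Delta\Big)\big[(a^TM\theta-b)^2+a^T\Psi a\big].\tag{6}$$
Summing (6) over the rows $a^T$ of $FD$, with $b$ the corresponding entries of $Fw_{(2)}+f$, gives (1).

After an orthogonal change of basis, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Dividing features and labels by $\sqrt\kappa$ leaves $\tilde\theta$, $M$ and $\Psi$ unchanged, so we may assume $\kappa=1$. The $i$-th row of $U$ is then $\sqrt{\lambda_i}\,g_i^T$, where the $g_i\sim\mathcal N(0,I_n)$ are independent. We use $\pi_i$ and $v_i$ as in Lemma 2, and set
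$$\eta=\Delta^{-1/2}.$$

**Convention.** For a random variable $W$, the notation $W=O(\eta^k)$ means the following. For each integer $\nu\ge1$, there are constants $C_\nu,\Delta_\nu$ such that $\|W\|_{L^\nu}\le C_\nu\eta^k$ whenever $\Delta\ge\Delta_\nu$. The constants do not depend on $\Sigma$, $n$, $d$ or any feature index.

By the inequalities of Hölder, Minkowski and Jensen, such estimates can be multiplied, averaged with deterministic probability weights, and integrated. For a deterministic $W$, the notation gives a bound with absolute constants.

For a set $J$ of at most two features, define
$$G^{(J)}=\Big(\sum_{i\notin J}\lambda_ig_ig_i^T\Big)^{-1},\qquad t^{(J)}=\operatorname{Tr}G^{(J)},\qquad u^{(J)}=\operatorname{Tr}\big[(G^{(J)})^2\big].$$
The inverse exists almost surely once $\Delta\ge2$, because $d-n\ge\Delta$. We omit the superscript when $J=\varnothing$. Also define
$$s_i=g_i^TG^{(i)}g_i,\qquad P=UGU^T,\qquad H=UG^2U^T.$$
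Since $\tilde\theta=P\theta+UG\epsilon$,
$$\mathbb E\tilde\theta=\mathbb E[P]\theta,\qquad\operatorname{Cov}(\tilde\theta)=\operatorname{Cov}(P\theta)+\sigma^2\mathbb EH.\tag{7}$$

We need three lemmas. The first is the step that removes all conditions on the spectrum.

**Lemma 3.** *For $|J|\le2$, we have $t^{(J)}=O(1)$ and $\|G^{(J)}\|=O(\eta^2)$. Moreover, $s_i=O(1)$ and $1/s_i=O(1)$.*

*Proof.* See Appendix B.2. ∎

**Lemma 4.** *For $|J|\le2$, we have $t^{(J)}-1=O(\eta)$ and $\mathbb E(t^{(J)}-1)^2=O(\eta^4)$.*

*Proof.* See Appendix B.3. ∎

**Lemma 5.** *Uniformly in $i$ and $j$,*
$$
\begin{aligned}
\mathbb EP_{ii}&=\pi_i+v_i\big[(\bar\pi-\pi_i)\eta^2+O(\eta^4)\big],\\
\operatorname{Cov}(P_{ii},P_{jj})&=v_iv_j\big[2\eta^2\mathbf 1_{i=j}+O(\eta^4)\big],\\
\mathbb EP_{ij}^2&=v_iv_j\big[\eta^2+O(\eta^4)\big]\qquad(i\ne j),\\
\mathbb EH_{ii}&=v_i\big[\eta^2+O(\eta^4)\big].
\end{aligned}
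$$

*Proof.* See Appendix B.4. ∎

We now derive (6). Replacing $g_i$ by $-g_i$ preserves the law of $U$. In both $P$ and $H$, it flips the signs of the off-diagonal entries in row and column $i$ and changes nothing else. Hence $\mathbb EP$ and $\mathbb EH$ are diagonal. For the same reason, the entries $P_{ij}$ with $i<j$ are uncorrelated with each other and with the diagonal entries. Therefore
$$\operatorname{Var}(a^TP\theta)=\sum_{i,j}a_i\theta_ia_j\theta_j\operatorname{Cov}(P_{ii},P_{jj})+\sum_{i<j}(a_i\theta_j+a_j\theta_i)^2\,\mathbb EP_{ij}^2 .$$
The leading terms in Lemma 5 contribute
$$\frac{\eta^2}2\sum_{i,j}(a_i\theta_j+a_j\theta_i)^2v_iv_j=\eta^2\big[(a^TVa)(\theta^TV\theta)+(a^TV\theta)^2\big].$$
The remainders contribute at most $C\eta^4(a^TVa)(\theta^TV\theta)$ in absolute value, because
$$\Big(\sum_i|a_i\theta_i|v_i\Big)^2\le(a^TVa)(\theta^TV\theta).\tag{8}$$
Adding the noise term in (7) gives
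$$\operatorname{Var}(a^T\tilde\theta)=(1\pm C\eta^2)\,a^T\Psi a.$$

For the mean, Lemma 5 gives $|\mathbb EP_{ii}-M_{ii}|\le C\eta^4v_i$. By (8),
$$|a^T(\mathbb E\tilde\theta-M\theta)|\le C\eta^3(a^T\Psi a)^{1/2}.$$
Using $2|xy|\le x^2+y^2$, we obtain
$$\big|(a^T\mathbb E\tilde\theta-b)^2-(a^TM\theta-b)^2\big|\le C\eta^3\big[(a^TM\theta-b)^2+a^T\Psi a\big].$$
Adding the variance proves (6).

### The underparameterized situation

Here $\tilde\theta=\theta+(UU^T)^{-1}U\epsilon$. The mean of an inverse Wishart matrix gives
$$\mathbb E\tilde\theta=\theta,\qquad\operatorname{Cov}(\tilde\theta)=\frac{\sigma^2\Sigma^{-1}}{n-d-1},\tag{9}$$
and (2) follows. ∎

### B.1 Tightness of Eq. (1)

All examples use $F=I$ and $f=0$.

**The order $1/\Delta$ is attained.** Let $\Sigma=I$, $\theta=0$, $w_{(2)}=0$, $\sigma>0$ and $n+2\le d\le2n$. By rotational symmetry and the inverse Wishart mean, the true error is $pn\sigma^2/[d(d-n-1)]$. Its ratio to the bracket in (1) is
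$$1+\frac1{d-n-1}\ge1+\frac1{2\Delta},$$
since $\Delta=n(d-n)/d\ge(d-n)/2$. At $d=n+1$ the true error is infinite, so some threshold $\Delta_0$ is necessary.

**Term T3 is necessary.** Let $\Sigma=I$, $p=1$, $q_{(1)}=0$, $\sigma=0$ and $w_{(2)}=(n/d)w_{(1)}\ne0$. Then T1 vanishes and T2 equals T3. Omitting T3 loses a factor of two.

**The correction in $M$ is necessary.** Let $\Sigma=\operatorname{diag}(2I_n,\frac12I_n)$, $p=1$, $\theta=e_1$ and $\sigma=0$. Then $\kappa=1$, $\pi_1=2/3$, $\bar\pi=1/2$, and every $v_i$ equals $v=2/9$. For $w_{(2)}=2/3+v\eta$, the bracket in (1) is
$$v^2\eta^2\big[(1+\eta/6)^2+2\big].$$
Replacing $M$ by $\Pi$ gives $3v^2\eta^2$ instead. This is a relative change of order $\Delta^{-1/2}$.

**Small $\Delta$ in the isotropic model.** When $\Sigma=I$, symmetry gives an identity for all $d>n$, in the manner of [2]. For a unit vector $\theta$,
$$P\theta=B\theta+\sqrt{B(1-B)}\,h,$$
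where $B\sim\mathrm{Beta}(n/2,(d-n)/2)$ and $h$ is an independent uniform unit vector in $\theta^\perp$. With $r=1-n/d$, we have $\operatorname{Var}B=2r(1-r)/(d+2)$ and $\mathbb E[B(1-B)]=dr(1-r)/(d+2)$. For general $\theta$, the noiseless transferring error is therefore exactly
$$\|w_{(2)}-(1-r)w_{(1)}\|^2+r(1-r)\,\frac{dp\|\theta\|^2+(d-2)\|w_{(1)}\|^2}{(d-1)(d+2)}.$$

### B.2 Proof of Lemma 3

We first bound the trace for a slightly larger sample. Discarding the extra samples then turns this trace bound into an operator norm bound.

Assume $\Delta\ge20$, and order the $\lambda_i$ decreasingly. Put $\ell=\lfloor\Delta/10\rfloor$ and $N=n+2\ell$. Extend each $g_i$ to a standard Gaussian vector $\bar g_i\in\mathbb R^N$, independently over $i$, and set
$$K=\sum_{i\notin J}\lambda_i\bar g_i\bar g_i^T.$$
Let $\mu_1\ge\mu_2\ge\cdots$ list the $\lambda_i$ with $i\notin J$, so that $\mu_i\ge\lambda_{i+2}$. Put $k=\min\{n,\#\{i:\mu_i\ge1\}\}$ and $m=N-k$. Lemma 2 gives
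$$\frac\Delta{10}\le m\le3\Delta,\qquad\sum_{i\le k}\frac1{\mu_i}\le4\Delta,\qquad\sum_{i\ge N}\min\{\mu_i,1\}\ge\frac\Delta2-2\ell-1\ge\frac\Delta4 .\tag{10}$$
In particular, at least $N$ features remain, so $K$ is invertible almost surely.

**Step 1: $\operatorname{Tr}K^{-1}=O(1)$.** Let $\Lambda_1=\operatorname{diag}(\mu_i)_{i\le k}$ and $\Lambda_2=\operatorname{diag}(\min\{\mu_i,1\})_{i>k}$. Let $Z_1$ and $Z_2$ have the corresponding vectors $\bar g_i$ as columns. Then
$$K\succeq Z_1\Lambda_1Z_1^T+Z_2\Lambda_2Z_2^T.$$
Take an independent $y\sim\mathcal N(0,I_N)$. By the formula for the minimum-norm solution of a linear system,
$$y^TK^{-1}y\le\|b_1\|^2+\|b_2\|^2\quad\text{whenever}\quad Z_1\Lambda_1^{1/2}b_1+Z_2\Lambda_2^{1/2}b_2=y.\tag{11}$$

We construct such a solution. If $k=0$, the first block is absent. Let the columns of $E\in\mathbb R^{N\times m}$ be an orthonormal basis of $\ker Z_1^T$, chosen as a function of $Z_1$. Define
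$$B=E^TZ_2\Lambda_2^{1/2},\qquad b_2=B^\dagger E^Ty,\qquad y'=y-Z_2\Lambda_2^{1/2}b_2,\qquad b_1=\Lambda_1^{-1/2}Z_1^\dagger y'.$$
The matrix $B$ has full row rank almost surely, so $E^Ty'=0$. Thus $y'$ lies in the column space of $Z_1$, and $(b_1,b_2)$ solves the system in (11).

Given $Z_1$, the $m$ rows of $B$ are independent $\mathcal N(0,\Lambda_2)$ vectors, and $E^Ty$ is an independent standard Gaussian vector. By rotational invariance, $\|b_2\|^2$ has the law of
$$\chi_m^2\,[(BB^T)^{-1}]_{11}=\chi_m^2/\delta^2,$$
where $\delta$ is the distance from the first row of $B$ to the span of the other rows.

Given those other rows, $\delta^2=g^TAg$. Here $g$ is standard Gaussian, $A=\Lambda_2^{1/2}(I-P')\Lambda_2^{1/2}$, and $P'$ is an orthogonal projection of rank $m-1$. We have $0\preceq A\preceq I$. Also, $\operatorname{Tr}(P'\Lambda_2)$ is at most the sum of the $m-1$ largest entries of $\Lambda_2$, so $\operatorname{Tr}A\ge\Delta/4$ by (10). Lemma 1(b) gives $\delta^{-2}=O(\eta^2)$. Since $m\le3\Delta$, we get $\|b_2\|^2=O(1)$.

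Given $Z_1$, the pair $(Z_1^\dagger y,Z_1^\dagger Z_2)$ is independent of $(E^Ty,E^TZ_2)$, because $Z_1^\dagger E=0$. Hence, given $Z_1$ and $b_2$, the vector $b_1$ is centered Gaussian, and the trace of its covariance is
$$(1+b_2^T\Lambda_2b_2)\sum_{i\le k}\mu_i^{-1}[(Z_1^TZ_1)^{-1}]_{ii}.$$
Each diagonal entry in this sum has law $1/\chi^2_{m+1}$, which is $O(\eta^2)$ by Lemma 1(b). By (10), the trace is $O(1)$. Lemma 1(a) then gives $\|b_1\|^2=O(1)$. Averaging (11) over $y$ proves $\operatorname{Tr}K^{-1}=O(1)$.

**Step 2: the bounds on $G^{(J)}$.** The matrix $(G^{(J)})^{-1}$ is the leading $n\times n$ block of $K$. Eigenvalue interlacing gives $t^{(J)}\le\operatorname{Tr}K^{-1}=O(1)$.

The law of $K$ is invariant under orthogonal conjugation. Thus, for an independent standard Gaussian $\Omega\in\mathbb R^{N\times2\ell}$, the norm $\|G^{(J)}\|$ has the same law as
$$\max\{\|w\|^2:\ \Omega^Tw=0,\ w^TKw\le1\}.$$
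Condition on $K$, and use a basis in which $K^{-1}=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_N)$. Split $w$ and $\Omega$ after their first $\ell$ rows, and let $R=\operatorname{diag}(\gamma_i^{1/2})_{i>\ell}$. Then
$$\|R\|_{\rm F}^2\le\operatorname{Tr}K^{-1},\qquad\ell\|R\|^2\le\operatorname{Tr}K^{-1}.$$
A feasible $w$ satisfies $w_2=Rx$ for some $\|x\|\le1$, and $\Omega_1^Tw_1=-\Omega_2^TRx$. Therefore
$$\|w\|^2\le\|R\|^2+\|\Omega_1^\dagger\|^2\|R\Omega_2\|^2.$$
By Lemma 1(c), the conditional $L^\nu$ norm of the right side is at most $C_\nu\operatorname{Tr}(K^{-1})/\ell$ once $\ell\ge8\nu$. Step 1 now gives $\|G^{(J)}\|=O(\eta^2)$.

**Step 3: the bounds on $s_i$.** Since $G^{(i)}$ is independent of $g_i$, Lemma 1(a) gives $s_i=O(1)$. The Sherman–Morrison formula gives
$$\frac{P_{ii}}{1-P_{ii}}=\lambda_is_i.$$
The range of $P$ is $\Sigma^{1/2}\mathcal W$ for a uniformly random $n$-dimensional subspace $\mathcal W$. Its orthogonal complement is $\Sigma^{-1/2}\mathcal W^\perp$. Hence $I-P$ has the law of the projection $P^*$ associated with the pair $(\Sigma^{-1},d-n)$.

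That pair also has $\kappa=1$. It has $\pi_i^*=1-\pi_i$, and so the same $\Delta$. Applying the displayed identity to both pairs shows that $1/(\lambda_is_i)$ has the law of $\lambda_i^{-1}s_i^*$. We have already shown $s_i^*=O(1)$, so $1/s_i=O(1)$. ∎

### B.3 Proof of Lemma 4

**Step 1: identities.** Define
$$\xi_i=s_i-1,\qquad\zeta_i=s_i-t^{(i)},\qquad\rho_i=\frac1{1+\pi_i\xi_i},\qquad c_i=g_i^T(G^{(i)})^2g_i,\qquad Y_i=\rho_i\xi_i .$$
For $j\ne i$, a superscript $(j)$ on $s_i,\xi_i,\zeta_i,\rho_i$ or $c_i$ means that $G^{(i)}$ is replaced by $G^{(ij)}$ throughout the definition. The resulting variable does not depend on $g_j$. Also put $s_{ij}=g_i^TG^{(ij)}g_j$.

For $|J|\le1$, $j\notin J$ and $G'=G^{(J\cup\{j\})}$, the Sherman–Morrison formula gives
$$G'-G^{(J)}=\frac{\lambda_jG'g_jg_j^TG'}{1+\lambda_jg_j^TG'g_j},\qquad G^{(J)}g_j=\frac{G'g_j}{1+\lambda_jg_j^TG'g_j}.\tag{12}$$
Use $(1+\lambda_is_i)^{-1}=(1-\pi_i)\rho_i$ and $\lambda_i(1-\pi_i)=\pi_i$. For $i\ne j$, this yields
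$$P_{ii}=\pi_i+v_iY_i,\qquad P_{ij}=\sqrt{v_iv_j}\,\rho_i\rho_j^{(i)}s_{ij},\qquad H_{ii}=v_i\rho_i^2c_i,\tag{13}$$
$$t^{(i)}-t=\pi_i\rho_ic_i,\qquad t^{(ij)}-t^{(j)}=\pi_i\rho_i^{(j)}c_i^{(j)}.\tag{14}$$
Let $\omega_i=v_i/\Delta$. These weights sum to one and satisfy $\omega_i\le\eta^2$. Since $\operatorname{Tr}P=n=\sum\pi_i$,
$$\sum_i\omega_iY_i=0.\tag{15}$$

**Step 2: sizes.** Lemma 3 gives $\operatorname{Tr}[(G^{(J)})^k]=O(\eta^{2k-2})$ for $k=1,\dots,4$. By Lemma 1(a),
$$\zeta_i=O(\eta),\qquad s_{ij}=O(\eta),\qquad c_i=O(\eta^2),\qquad c_i^{(j)}=u^{(ij)}+O(\eta^3).\tag{16}$$
The matrix $G'-G^{(J)}$ in (12) has rank one and lies between $0$ and $G'$. Its trace therefore equals its norm and is $O(\eta^2)$. Consequently,
$$t^{(J\cup\{j\})}-t^{(J)}=O(\eta^2),\qquad u^{(J\cup\{j\})}-u^{(J)}=O(\eta^4),\qquad0\le s_i^{(j)}-s_i=O(\eta^2).\tag{17}$$
The second estimate uses $u^{(J\cup\{j\})}-u^{(J)}=\operatorname{Tr}[(G'-G^{(J)})(G'+G^{(J)})]$. The third uses the independence of $G^{(ij)}-G^{(i)}$ and $g_i$.

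Finally, $1/\rho_i$ is a convex combination of $1$ and $s_i$, and $0<\rho_i^{(j)}\le\rho_i$. By Lemma 3, each of $\rho_i$, $1/\rho_i$ and $\rho_i^{(j)}$ is $O(1)$.

**Step 3: the first claim.** By (17),
$$\xi_i=(t-1)+\zeta_i+O(\eta^2).\tag{18}$$
Substituting this into (15) gives $(t-1)\sum_i\omega_i\rho_i=O(\eta)$. By Jensen's inequality,
$$\Big(\sum_i\omega_i\rho_i\Big)^{-1}\le\sum_i\frac{\omega_i}{\rho_i}=O(1).$$
Hence $t-1=O(\eta)$. The identity $\rho_i=1-\pi_i\xi_i+\pi_i^2\xi_i^2\rho_i$ then gives
$$\xi_i=O(\eta),\qquad\rho_i=1-\pi_i\xi_i+O(\eta^2).\tag{19}$$
Both estimates also hold with a superscript $(j)$.

**Step 4: the second claim.** By (19), $Y_i=\xi_i+O(\eta^2)$. Equations (15) and (18) now give
$$t-1=-\sum_i\omega_i\zeta_i+O(\eta^2).$$
Let $i\ne j$. Both $\zeta_i$ and $\zeta_i^{(j)}$ integrate to zero over $g_i$, while $\zeta_j^{(i)}$ does not depend on $g_i$. The same holds with $i$ and $j$ exchanged. Thus, by (17),
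$$\mathbb E[\zeta_i\zeta_j]=\mathbb E\big[(\zeta_i-\zeta_i^{(j)})(\zeta_j-\zeta_j^{(i)})\big]=O(\eta^4).\tag{20}$$
Also $\sum_i\omega_i^2\,\mathbb E\zeta_i^2=O(\eta^4)$, because $\sum_i\omega_i^2\le\eta^2$. Hence $\mathbb E(t-1)^2=O(\eta^4)$. By (17), both claims extend from $t$ to $t^{(J)}$. ∎

### B.4 Proof of Lemma 5

Put $\bar u=\mathbb Eu=O(\eta^2)$. By (17), $\mathbb Eu^{(J)}=\bar u+O(\eta^4)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\mathbb E\big[(t^{(J)}-1)W\big]=O(\eta^4)\qquad\text{whenever }W=O(\eta^2).\tag{21}$$

**Step 1: moments of $\xi_i$.** Write $\xi_i=\zeta_i+(t^{(i)}-1)$. Lemmas 1(a) and 4, together with (21), give
$$\mathbb E\xi_i^2=2\mathbb Eu^{(i)}+\mathbb E(t^{(i)}-1)^2=2\bar u+O(\eta^4),$$
$$\mathbb E\xi_i^3=8\mathbb E\operatorname{Tr}[(G^{(i)})^3]+\mathbb E\big[(t^{(i)}-1)(\xi_i^2+\xi_i\zeta_i+\zeta_i^2)\big]=O(\eta^4).$$
We have the exact expansion
$$Y_i=\xi_i-\pi_i\xi_i^2+\pi_i^2\xi_i^3-\pi_i^3\xi_i^4\rho_i.\tag{22}$$
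It follows that
$$\mathbb EY_i=\mathbb E(t^{(i)}-1)-2\pi_i\bar u+O(\eta^4).\tag{23}$$
In particular, $\mathbb EY_i=O(\eta^2)$ by Lemma 4.

**Step 2: the noise entries.** For $k\in\{1,2\}$, (16) and (19) give
$$\rho_i^kc_i=c_i-k\pi_i\xi_ic_i+O(\eta^4).$$
Integrating $\xi_ic_i$ over $g_i$ gives $(t^{(i)}-1)u^{(i)}+2\operatorname{Tr}[(G^{(i)})^3]$. By (21), the expectation of this is $O(\eta^4)$. Hence
$$\mathbb E[\rho_i^kc_i]=\bar u+O(\eta^4),\qquad k=1,2.\tag{24}$$

**Step 3: the off-diagonal entries.** By (17) and (19),
$$(\rho_i\rho_j^{(i)})^2=1-2\pi_i\xi_i^{(j)}-2\pi_j\xi_j^{(i)}+O(\eta^2).$$
Integrating $s_{ij}^2$ over $g_i$ and $g_j$ gives $u^{(ij)}$. Integrating $s_{ij}^2\xi_i^{(j)}$ over $g_j$ and then over $g_i$ gives
$$(t^{(ij)}-1)u^{(ij)}+2\operatorname{Tr}[(G^{(ij)})^3],$$
whose expectation is $O(\eta^4)$. The term with $\xi_j^{(i)}$ is symmetric. Since $s_{ij}^2=O(\eta^2)$, (13) yields
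$$\mathbb EP_{ij}^2=v_iv_j\big[\bar u+O(\eta^4)\big].\tag{25}$$

**Step 4: the value of $\bar u$.** The identity $P^2=P$ gives $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$. By (13), the left side equals
$$v_i\big[1+(1-2\pi_i)Y_i-v_iY_i^2\big].$$
Take expectations, use (23) and (25), and divide by $v_i$:
$$1+O(\eta^2)=(\Delta-v_i)\big[\bar u+O(\eta^4)\big].$$
Since $v_i\le1/4$, this gives $\bar u=\eta^2+O(\eta^4)$. The third and fourth claims of the lemma now follow from (25), (24) and (13).

**Step 5: the means.** By (14) and (24),
$$\mathbb Et^{(i)}=\mathbb Et+\pi_i\eta^2+O(\eta^4).$$
Thus (23) becomes
$$\mathbb EY_i=\mathbb E(t-1)-\pi_i\eta^2+O(\eta^4).$$
Averaging with the weights $\omega_i$ and using (15) gives $\mathbb E(t-1)=\bar\pi\eta^2+O(\eta^4)$. Hence $\mathbb EY_i=(\bar\pi-\pi_i)\eta^2+O(\eta^4)$. By (13), this is the first claim.

**Step 6: covariances of the diagonal entries.** Put $\varphi_j=Y_j-\zeta_j$. By (22) and Lemma 4,
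$$\varphi_j=(t^{(j)}-1)-\pi_j\xi_j^2+O(\eta^3),\qquad\mathbb E\varphi_j^2=O(\eta^4).$$
We show that $\mathbb E[\zeta_i\varphi_j]=O(\eta^4)$ for all $i$ and $j$.

If $i=j$, then $\mathbb E[\zeta_i(t^{(i)}-1)]=0$. Step 1 and (21) give
$$\mathbb E[\zeta_i\xi_i^2]=\mathbb E\xi_i^3-\mathbb E[(t^{(i)}-1)\xi_i^2]=O(\eta^4).$$
The remainder contributes $O(\eta^4)$ because $\zeta_i=O(\eta)$.

If $i\ne j$, then (14), (16), (17) and (19) give
$$t^{(j)}=t^{(ij)}-\pi_iu^{(ij)}+O(\eta^3),\qquad\xi_j^2=(\xi_j^{(i)})^2+O(\eta^3).$$
Thus $\varphi_j$ is the sum of a variable that does not depend on $g_i$ and a remainder $O(\eta^3)$. Since $\zeta_i=O(\eta)$ integrates to zero over $g_i$, we again get $\mathbb E[\zeta_i\varphi_j]=O(\eta^4)$.

Combining this with (20) and $\mathbb E\zeta_i^2=2\mathbb Eu^{(i)}$ gives
$$\mathbb E[Y_iY_j]=\mathbb E[\zeta_i\zeta_j]+O(\eta^4)=2\eta^2\mathbf 1_{i=j}+O(\eta^4).$$
Since $\mathbb EY_i\,\mathbb EY_j=O(\eta^4)$, the second claim follows from (13). ∎

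## C Proof of Theorem 2

We first specialize (6) to the test error of a single task. In the eigenbasis of $\Sigma$, let $\pi_i=\lambda_i/(\lambda_i+\kappa)$. Then $\lambda_i(1-\pi_i)=\kappa\pi_i$ and $1-M_{ii}=(1\pm1/\Delta)(1-\pi_i)$. Hence, for $\Delta\ge1$,
$$\|\Sigma^{1/2}(I-M)\theta\|^2=\Big(1\pm\frac3\Delta\Big)\kappa\,\theta^TV\theta,\qquad\operatorname{Tr}(\Sigma V)=\kappa(n-\Delta),\qquad V\Sigma V\preceq\kappa V.$$
Sum (6) over the rows $a^T$ of $\Sigma^{1/2}$, with $b=a^T\theta$. After enlarging $C$, we obtain
$$\mathbb E\|\Sigma^{1/2}(\tilde\theta-\theta)\|^2=\Big(1\pm\frac C\Delta\Big)\Big[\frac{n\kappa}\Delta\theta^TV\theta+\Big(\frac n\Delta-1\Big)\sigma^2\Big].\tag{26}$$
When $n>d+1$, the left side instead equals $d\sigma^2/(n-d-1)$, by (9).

Now condition on the source samples, and put $h=w_{(2)}-\tilde w_{(1)}$. For a target sample, the vector $x^\perp=x-\Gamma^Tz_{(2)}$ is independent of $z_{(2)}$ and has covariance $S$. The residual fitted by Option A is
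$$y_{(2)}-x^T\tilde w_{(1)}=z_{(2)}^T(q_{(2)}+\Gamma h)+\big(h^Tx^\perp+\epsilon_{(2)}\big).$$
This is a single-task regression with covariance $\Sigma_{zz}$, parameter $q_{(2)}+\Gamma h$, and independent noise of variance $h^TSh+\sigma_{(2)}^2$. The same decomposition of a test sample gives
$$\mathcal L=h^TSh+\big\|\Sigma_{zz}^{1/2}(\tilde q_{(2)}-q_{(2)}-\Gamma h)\big\|^2 .$$
In the overparameterized case, (26) therefore yields
$$\mathbb E[\mathcal L\mid h]=\Big(1\pm\frac C\Delta\Big)\Big[\frac{n_{(2)}}\Delta h^TSh+\frac{n_{(2)}\kappa}\Delta\big\|V^{1/2}(\Gamma h+q_{(2)})\big\|^2+\Big(\frac{n_{(2)}}\Delta-1\Big)\sigma_{(2)}^2\Big].$$
The constant does not depend on $h$, so taking expectations proves (3). Using (9) in place of (26) proves (4). ∎

## D Proof of Theorem 3

Condition on the source samples, and keep $h=w_{(2)}-\tilde w_{(1)}$. The increment $\tilde\theta_{(2)}-(\tilde w_{(1)},0)$ is the minimum-norm least-squares fit to
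$$y_{(2)}-x^T\tilde w_{(1)}=x^Th+z_{(2)}^Tq_{(2)}+\epsilon_{(2)}.$$
The model error $\mathcal L$ is the excess test loss of this regression, whose parameter is $\theta=(h,q_{(2)})$. In the overparameterized case,
$$\theta^TV\theta=\|F_xh+F_zq_{(2)}\|^2.$$
Applying (26) and taking the expectation over $h$ proves (5). The underparameterized case follows from (9). ∎

## E Proof of Proposition 1

Rescale so that $\kappa=1$. The upper bound is part of Lemma 2. The same lemma gives
$$2\Delta\ge k\max\{1-\pi_{n-k+1},\ \pi_{n+k}\}=\frac{k}{1+\min\{\lambda_{n-k+1},\,1/\lambda_{n+k}\}}.$$
The minimum of two positive numbers is at most their geometric mean, which gives the lower bound. ∎
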